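# Profit-Driven Grouping of Small-Diameter Teams in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the team grouping problem of Tang, Yuan, Li and Wang. There are $m$ individuals in a social network, $n$ skills and $k$ tasks. The goal is to form disjoint teams of maximum total profit, each covering the skills of one task. The known rounding of the natural linear program (LP) loses a factor equal to the largest team size or of order $\sqrt m$. We show that team size can be replaced by team *diameter*, if the diameter may grow by a polylogarithmic factor.

For one task, we round any fractional packing of teams of diameter at most $h$ to pairwise disjoint teams of diameter $\tilde O(h)$, losing a factor $\tilde O(h\min\{h,d\})$. Here $d$ is the maximum degree and $\tilde O$ hides powers of $\log(mn)$. With this relaxation of the diameter, we obtain an $\tilde O(kh^2)$-approximation in quasi-polynomial time for every network, and an $\tilde O(kh)$-approximation in polynomial time for bounded degree. The latter matches the gap of the LP up to logarithmic factors. For connected teams of unrestricted diameter, we obtain a polynomial-time $\tilde O(k)$-approximation in bounded-degree expanders. In grids, that problem is NP-hard to approximate within $m^{1/6-\varepsilon}$, even with one task. All our algorithms are randomized.

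## 1. Introduction

Tang et al. (2016) introduced the TeamGrouping problem. A platform divides its workers into disjoint teams and is paid for each team that has all the skills of some task. Teams must also be socially compatible, which usually means that they induce connected subgraphs, or subgraphs of small diameter. The algorithm of Tang et al. solves an LP with one variable per team and rounds it greedily. The rounding loses a factor $\min\{\Delta,2\sqrt m\}$, where $\Delta$ is the size of the largest minimal team. Their hardness bound is only logarithmic in $m$.

This gap is already present with one task. Without a network, that case is disjoint set cover, which has a logarithmic approximation however large the teams are. We ask how much is lost when the teams must also hold together in the network.

A toy example shows that something must be lost. Take a $q\times q$ grid, and give one skill to the individuals on each of its four sides. Row $i$ together with column $i$ is a team, so the LP has value at least $q/2$. By planarity, no two connected teams are disjoint.

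In this example the teams have both size and diameter of order $q$. In general the two parameters are far apart: a team organized as a balanced hierarchy has diameter logarithmic in its size. We prove that the loss can be bounded in terms of the diameter alone, up to logarithmic factors.

**Contributions.** Approximation ratios are written as factors of at least one.

- **Rounding.** For one task, a fractional packing of teams of diameter at most $h$ can be rounded to disjoint teams of diameter $\tilde O(h)$ with loss $\tilde O(h\min\{h,d\})$ (Theorem 2). For polylogarithmic $h$, the loss is polylogarithmic in every network and for teams of any size. No individual is used twice.
- **Algorithms.** Allowing diameter $\tilde O(h)$, we approximate the best profit of diameter-$h$ teams within $\tilde O(kh\min\{h,d\})$ in quasi-polynomial time, and within $\tilde O(khd^2)$ in polynomial time (Theorem 3).
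- **Tightness.** The LP can exceed the best profit of connected teams by a factor $\Omega(kh/\log h)$, with maximum degree five (Theorem 4).
- **Connectivity alone.** With one task and no diameter bound, the problem is NP-hard to approximate within $m^{1/6-\varepsilon}$ in grids (Theorem 1). In bounded-degree expanders it has a polynomial-time polylogarithmic approximation (Corollary 1).

Section 2 reviews earlier work. Section 3 defines the problem and proves hardness. Section 4 contains the algorithms, Section 5 the lower bound for the LP, and Section 6 the extensions. Section 7 concludes. Table 1 lists the main symbols.

**Table 1.** Symbols.

| Notation | Meaning |
|---|---|
| $n,m,k$ | Numbers of skills, individuals and tasks |
| $d$ | Maximum degree of the network |
| $h$ | Bound on the diameter of a team |
| $D$ | $\min\{h,d\}$ |
| $L$ | $\lceil c_0\ln(2mn)\rceil$, for a large absolute constant $c_0$ |
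| $OPT_h$, $LP_h$ | Integral and fractional optimum for diameter at most $h$ |
| $OPT$ | Optimum for connected teams |

## 2. Related Work

Lappas et al. (2009) and Anagnostopoulos et al. (2012) used connectivity and diameter to measure the compatibility of a team. The closest work to ours is Tang et al. (2016), whose model and LP we use. We know of no earlier rounding for general connected teams that improves on their dependence on team size to a polynomial in the diameter.

Logarithmic or polylogarithmic bounds are known for several special packing problems:

- disjoint set covers (Feige et al. 2002, Bagaria et al. 2013);
- element-disjoint Steiner trees (Cheriyan and Salavatipour 2007);
- connected dominating sets (Censor-Hillel et al. 2014).

These results build on random colouring. In the last two, connectivity is helped by terminals that all trees may share, or by domination. A general team has neither feature.

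For disjoint paths, a loss proportional to the path length is classical (Srinivasan 1997), but there size and diameter coincide. Other polylogarithmic results allow congestion, as in Chuzhoy and Li (2016) for paths and Chuzhoy et al. (2020) for low-diameter spanning trees.

Our rounding uses three known devices. Decomposing into well-linked parts and cutting trees into groups follow Chekuri et al. (2005). Repeatedly pairing terminals along edge-disjoint tree paths follows Ravi (1994). The new step is to cut each team according to how many *other teams* its parts meet, and to reconnect those parts through the other teams. Our lower bounds use planarity in the spirit of Garg et al. (1997) and Chuzhoy et al. (2018).

## 3. Problem Formulation

**Individuals, skills and tasks.** The network is an undirected graph $G=(V,E)$ with $m$ vertices and maximum degree $d\ge1$. Each individual holds some of the $n$ skills. Each of the $k$ tasks $t$ is a nonempty set of skills with a profit $\lambda_t\ge0$. A task may be performed any number of times.

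**Teams.** Let $1\le h\le m$. An *$h$-team* for task $t$ is a set $C\subseteq V$ that holds every skill of $t$ and induces a connected subgraph of diameter at most $h$. The problem is

$$
\max\ \sum_{t,C}\lambda_t x_{tC}\qquad\text{subject to}\qquad \sum_{t,\;C\ni v}x_{tC}\le1\ \ (v\in V),\qquad x_{tC}\in\{0,1\},
$$

where $C$ ranges over the $h$-teams for $t$. Its optimum is $OPT_h$. Replacing integrality by $x\ge0$ gives the value $LP_h$. The optimum for connected teams is $OPT=OPT_m$.

We first show that, in the worst case, a polynomial dependence on $h$ cannot be avoided.

**Theorem 1.** *Fix $\varepsilon>0$. Consider instances with one task in which $G$ is a rectangular grid. It is NP-hard to approximate $OPT$ within $m^{1/6-\varepsilon}$. With $h$ part of the input, it is also NP-hard to find $OPT_h/h^{1/4-\varepsilon}$ disjoint connected teams of any diameter.*

*Proof:* Let $H$ be a graph with vertices $1,\dots,N$, edges numbered $1,\dots,M$, and independence number $\alpha$. The grid has $2N^2$ rows. It has special columns numbered $0,\dots,M+1$, with $N^2$ further columns between each two consecutive ones.

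Divide rows $N^2+1,\dots,2N^2$ of the first column into $N$ consecutive *ports* of $N$ vertices, one for each vertex of $H$. For an edge $e$, let $Z_e$ consist of rows $N^2+1,\dots,N^2+N$ of special column $e$. The task needs the following skills:

- one held by all port vertices;
- one held by all vertices of the last column;
- for each edge $e=ab$, one held by $Z_e$ and by all ports except $a$ and $b$.

We claim that, for some $h=O(N^4)$,

$$N\alpha\le OPT_h\le OPT\le N(\alpha+1).$$

For the lower bound, let $I$ be an independent set. Start a left-to-right path at every vertex of every port in $I$. An edge $e$ has at most one end $a$ in $I$. If it has one, shift all paths by a common vertical offset before column $e$, so that the paths from port $a$ pass through $Z_e$.

Each path makes its vertical move in its own intermediate column. The lowest path moves first in a downward shift, and the highest moves first in an upward shift. The paths stay disjoint and inside the grid. Each has length $O(N^4)$ and covers the task.

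For the upper bound we use a consequence of planarity. Suppose a connected set contains two vertices of the first column. Then it meets every connected set that joins a first-column vertex between them to the last column.

Take disjoint connected teams. The intervals of the first column spanned by their port vertices are disjoint by this fact. Hence at most $N-1$ teams meet more than one port. List the others from top to bottom as $C_1,\dots,C_r$, and let $i<j$.

If $C_i$ and $C_j$ use the same port, then $j-i<N$. If their ports form an edge $e$, then both meet $Z_e$, so $C_i\cup Z_e\cup C_j$ is connected. Every team between them must then meet $Z_e$, and again $j-i<N$. Thus the ports of $C_1,C_{N+1},C_{2N+1},\dots$ are distinct and independent. This gives $r\le N\alpha$ and proves the claim.

For every $\delta>0$, it is NP-hard to distinguish $\alpha\ge N^{1-\delta}$ from $\alpha\le N^\delta$ (Zuckerman 2007). Since $m=O(N^6)$ and $h=O(N^4)$, both statements follow. $\Box$

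**Remark.** Some relaxation of the diameter is also needed, even for one task and $h=2$. Given $H$, create an individual $v_e$ holding skill $e$ for each edge $e$. For each vertex $a$, create a leader and an unskilled assistant. The leader holds a leadership skill and all skills $e\not\ni a$. The assistant is adjacent to this leader and to every $v_e$ with $e\ni a$. The task needs all skills.

Leaders are at distance at least four. So a team of diameter at most three has exactly one leader $a$, and contains every $v_e$ with $e\ni a$. It follows that $OPT_2=OPT_3=\alpha$. Hence the ratio $m^{1/2-\varepsilon}$ is NP-hard to achieve even when diameter three is allowed.

## 4. LP-Based Approximation Algorithms

We solve and round the LP for each task separately, and then keep the best task. In Sections 4.1 and 4.2 the task is fixed. A *fractional packing* assigns weights $x_C\ge0$ to its teams, with total weight at most one at each individual. Its value is $|x|=\sum_Cx_C$. Let $\nu$ be the largest value of a fractional packing of $h$-teams.

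### 4.1. LP Relaxation

A *$(\mu,h')$-oracle* receives nonnegative prices on $V$. It either returns an $h'$-team of price less than one, or correctly reports that every $h$-team has price at least $\mu$.

**Lemma 1.** *With polynomially many calls to a $(\mu,h')$-oracle, one can compute a fractional packing of $h'$-teams that has polynomial support and value $\Omega(\mu\nu)$.*

*Proof:* This is the argument of Jain et al. (2003) and Tang et al. (2016, Theorem 2). For a trial value $B$, run the ellipsoid method on the prices $y\ge0$ with $y(V)\le B$. When the oracle returns a team $C$, use the constraint $y(C)\ge1$ as a cut.

If a point $y$ is accepted, then $y/\mu$ is feasible for the dual LP of $h$-teams, so $\nu\le B/\mu$. If no point is accepted, LP duality shows that the returned teams support a packing of value at least $B$, up to the precision of the method. A binary search on $B$ completes the proof. $\Box$

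We use two oracles. Both try every vertex as a root.

**Oracle I.** Form a layered digraph on $V\times\{0,\dots,h\}$. For each ordered pair $u,v$ of adjacent individuals, add arcs $(u,\ell)\to(v,\ell+1)$ of cost $y(v)$. Add a terminal for each required skill, with free arcs from the copies of its holders.

An $h$-team gives a directed Steiner tree of no larger cost. Conversely, such a tree projects to a $2h$-team. Charikar et al. (1999) approximate directed Steiner tree with $n$ terminals within $O(i^3n^{1/i})$, in time equal to the input size to the power $O(i)$. So we may take $h'=2h$ and $1/\mu=O(i^3n^{1/i})$.

**Oracle II.** Haeupler et al. (2021) give a randomized polynomial-time algorithm for hop-constrained group Steiner tree with polynomially bounded edge weights. It returns a tree reaching each group within $\tilde O(h)$ hops of the root. Its weight is $\tilde O(1)$ times the optimum for $h$ hops.

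Check one-person teams directly. Discard individuals of price at least one, and round the other prices up to positive multiples of $\mu/m$. This adds at most $\mu$ to the price of a team. Give edge $uv$ the weight $y(u)+y(v)$, and let the groups be the holders of the required skills. The weight of a tree with at least one edge lies between its price and $d$ times its price. Keeping only the short root-to-group paths gives an oracle with $h'=\tilde O(h)$ and $1/\mu=\tilde O(d)$.

### 4.2. LP Rounding

Recall that $D=\min\{h,d\}$ and $L=\lceil c_0\ln(2mn)\rceil$. Our main result is the following. We have not tried to optimize the exponents.

**Theorem 2.** *Given a fractional packing $x$ of $h$-teams for one task, one can find in expected polynomial time at least*

$$\frac{|x|}{16\,hDL^{32}}$$

*pairwise disjoint teams for that task, each inducing a connected subgraph of diameter at most $hL^{14}$.*

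Suppose we sampled whole teams at a rate somewhat below $1/h$. Any one short path would probably avoid the other sampled teams, and we could hope to merge a few damaged teams into a complete one. The obstacle is that a single sampled team may cut *all* paths to some skill. This is unlikely for any one skill, but there are many skills.

We therefore build new random covers, called plans, that almost never do much damage to any skill. The construction rests on one observation: a part of a team can cut many paths to a skill only if it meets many other teams, and then it can be reconnected through any of them.

**Conventions.** An event is *rare* if its probability is at most $(mnL)^{O(1)}e^{-L/2}$, with an absolute constant in the exponent. A union of $(mnL)^{O(1)}$ rare events is rare. For large $c_0$, every rare event below has probability less than $1/100$.

If $\xi_i\in[0,\tau]$ are independent and their sum has mean at most $\eta$, then

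$$\Pr\Big[\sum_i\xi_i>2\eta+\tau L/2\Big]\le e^{-L/2}.\tag{1}$$

This follows from Markov's inequality and the bound $\mathbb E e^{\xi_i/\tau}\le e^{2\mathbb E\xi_i/\tau}$.

#### 4.2.1. Well-Linked Families

A *chain* is a sequence of distinct teams in which consecutive teams intersect. A family $T_1,\dots,T_K$ of $h$-teams is *well linked* if it has two properties.

- **(F1)** Every individual lies in at most $L$ of the teams.
- **(F2)** For each ordered pair $(i,j)$ there is a random chain $\Pi_{ij}$ from $T_i$ to $T_j$ within the family, such that $\sum_{i,j}\Pr[T_\ell\in\Pi_{ij}]\le L^2K$ for every $\ell$.

**Lemma 2.** *If $|x|\ge4L$, one can find in expected polynomial time well-linked families with at least $|x|/4$ teams in total, such that teams from different families are disjoint.*

*Proof:* Choose each team $C$ independently with probability $x_C$. Outside a rare event, (F1) holds and at least $|x|/2$ teams are chosen. Repeat until this happens. There are then at most $mL$ teams.

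We apply the flow–cut theorem for node capacities (Leighton and Rao 1999, Feige et al. 2008) to their intersection graph. Given a graph on $K\ge2$ nodes and $\gamma\ge1$, it finds one of the following in polynomial time:

- a unit flow between every ordered pair of nodes, with total flow at most $\gamma K$ through each node;
- a partition $(A,Z,B)$ with no edge between $A$ and $B$, with $A\cup Z$ and $B\cup Z$ nonempty, and with $|Z|\le O(\gamma^{-1}\log K)\min\{|A\cup Z|,|B\cup Z|\}$.

Take $\gamma=L^2$. The first outcome gives (F2). In the second, $A$ and $B$ are nonempty and $|Z|\le\min\{|A|,|B|\}/L$. In that case we discard $Z$ and recurse on $A$ and $B$.

Charge the discarded teams to the smaller side. Each team is charged at most $1/L$ on at most $\log_2(mL)\le L/2$ occasions. So at most half of the teams are discarded. $\Box$

Now fix a well-linked family with $K\ge hDL^{32}$ teams, and set

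$$
W=\Big\lceil\frac K{L^6}\Big\rceil,\quad \theta=hL^6,\quad p_0=\frac{L^2}K,\quad p=\frac{L^8}K,\quad \rho=\frac{DL^{16}}K,\quad N=\Big\lfloor\frac K{hDL^{32}}\Big\rfloor .
$$

These parameters satisfy

$$L\le W\le 2K/L^6,\qquad \theta p\le1,\qquad h\rho\le Nh\rho\le L^{-16}.\tag{2}$$

Choose a root $c_j$ in each team. We identify $T_j$ with a breadth-first spanning tree from $c_j$, which has depth at most $h$.

#### 4.2.2. Blocks and Two-Step Sampling

The *span* of a vertex set is the number of teams in the family that meet it. Span is subadditive, and a single vertex has span at most $L\le W$.

We cut each tree into *blocks*, working from the leaves up. Each vertex $v$ passes to its parent a subtree $R_v$ that has top vertex $v$ and span less than $2W$.

To form $R_v$, put the subtrees received from the children of $v$ into a bin, one at a time. Whenever the span of the bin reaches $W$, its contents become the *body* of a new block with *gate* $v$, and the bin is emptied. The set $R_v$ consists of $v$ and the final contents of the bin. At the root, $R_{c_j}$ becomes the body of the *root block*, whose gate is $c_j$.

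The construction gives the following properties.

- The bodies partition $T_j$, and each has span at most $3W$.
- The body of every non-root block has span at least $W$.
- The tree path from a body vertex to its gate stays in the body until it reaches the gate.
- A vertex is the gate of at most $d+1$ blocks of $T_j$.

For each non-root block $Q$, fix $W$ teams that meet its body. In each of them, fix one vertex of that body, called the *contact* of $Q$ with that team.

We shall sample both blocks and paths, and refer to either as *items*. Every item belongs to one team and has a gate and a body in that team. To *sample at rate* $r\le p$, we take two steps:

1. Open each vertex independently with probability $\theta r$.
2. Select each item whose gate is open independently with probability $1/\theta$.

Each item is selected with probability $r$. The selections at distinct gates are mutually independent.

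**Lemma 3.** *Sample any collection of items at rate $r$.*

*(a) Consider $a$ items from distinct teams. The probability that none is selected is at most $e^{-ra/L}$. Outside a rare event, at most $2ra+L^2$ are selected.*

*(b) Give the items fixed weights in $[0,\tau]$ with total at most $S$. Outside a rare event, the selected items have total weight at most $2S/\theta+\tau L$.*

*Proof:* In (a), at most $L$ of the items share a gate, by (F1). So at least $a/L$ of them have distinct gates and are selected independently. For the upper bound, apply (1) to the numbers selected at the individual gates.

In (b), condition on the open vertices. The items are then selected independently, with expected total weight at most $S/\theta$. Apply (1). $\Box$

#### 4.2.3. Random Plans

For every required skill $s$ and every $j$, fix a holder of $s$ in $T_j$. Let $Q_{sj}$ be the block of $T_j$ whose body contains this holder.

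**Algorithm 1 (Plan).**

*Step 1.* Sample all blocks at rate $p_0$. Fail if, for some skill $s$, none of the blocks $Q_{sj}$ is selected. Declare the selected non-root blocks *active*.

*Step 2.* In each tree $T_j$, place one mark for every active block that has a contact with $T_j$, at that contact. If the number of marks is odd, add a dummy mark at $c_j$. Pair the marks by edge-disjoint paths of $T_j$, allowing paths of length zero. This is done from the leaves up, passing at most one unpaired mark along each edge. Each path is an item. Its gate is its highest vertex, and its body consists of its other vertices.

*Step 3.* Sample these paths at rate $p$. A selected path *links* the two blocks at its ends. If one end is a dummy, it links its block to a symbol $*$. Fail if some active block has no link.

*Step 4.* Take a spanning forest of the link graph and properly two-colour each of its trees. In each tree, keep active only the blocks in a colour class containing at most half of that tree's blocks. If any active block remains, return to Step 2.

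Every block deactivated in Step 4 is linked to $*$ or to a block that stays active. There are at most $mL$ blocks, and each round at least halves the number of active ones. Hence there are at most $L$ sampling stages in total.

A plan that does not fail defines four objects.

- Its **backbone** $X$ contains the gates of all selected items and all vertices of the selected paths. For each selected path and each block at one of its ends, $X$ also contains the path inside that block from the contact to the gate.
- Its **fringe** $F$ is the union of the bodies of the selected blocks.
- Its **exits** are the indices $j$ for which the root block of $T_j$, or a path to a dummy mark of $T_j$, is selected.
- Its **route** for skill $s$ is the walk described next.

Take the least $j$ for which $Q_{sj}$ is selected. The route goes from the fixed holder of $s$ up to the gate of $Q_{sj}$. The body vertices on this first part form the *stem*. If $Q_{sj}$ is a root block, the route ends there.

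Otherwise, follow a link from the round in which the block is deactivated, chosen to lead to $*$ or to a block that stays active. The route goes down to the contact and along the selected path. It then ends at a dummy mark, or climbs to the gate of the next block and continues in the same way.

Every route ends at the root $c_i$ of an exit $i$. Its stem lies in $F$, and the rest lies in $X$. Each link adds at most $4h$ edges, so a route has at most $4hL$ vertices. For a failed plan, all four objects are empty.

**Lemma 4.** *Failure is rare. Moreover, $\Pr[v\in X\cup F]\le\rho$ for every vertex $v$, and each index is an exit with probability at most $Lp$.*

*Proof:* Each skill has $K$ blocks in distinct teams. Each active block is an end of $W$ paths in distinct teams. Since $p_0K$ and $pW$ are at least $L^2$, Lemma 3(a) shows that failure is rare.

Fix a sampling stage and condition on the earlier ones. Within one tree, the bodies of the items are disjoint. For paths, this holds because each body vertex is the lower end of an edge of its path. So $v$ lies in a selected body with probability at most $Lp$.

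Within one tree, $v$ is the gate of at most $d+L$ items. For blocks this was noted above. Among paths with gate $v$, at most $d$ have positive length. At most $L$ have length zero, since $v$ lies in at most $L$ block bodies. Therefore $v$ is the gate of a selected item with probability at most

$$\min\{\theta p,\ L(d+L)p\}\le DL^6p.$$

Every vertex of $X\cup F$ is in the body of a selected item or is its gate. Summing over the stages gives probability at most $2DL^7p\le\rho$.

Finally, each stage has at most one item that can make a given index an exit. $\Box$

Fix a skill $s$. Define deterministic weights on vertices and blocks by

$$
w(v)=\Pr[v\text{ is on the route for }s],\qquad \sigma(Q)=\Pr[\text{the stem for }s\text{ meets the body of }Q].
$$

The *damage* of a plan to $s$ is

$$w(X)+\sum_{Q\text{ selected}}\sigma(Q),$$

and a failed plan has damage zero. Damage bounds the probability that an independent second plan has its route for $s$ meet $X$ or its stem for $s$ meet $F$. The next lemma is the central estimate.

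**Lemma 5.** *The damage to $s$ has mean at most $6hL\rho$. Outside a rare event, it is at most $L^{-2}$.*

*Proof:* Lemma 4 and the bound on route length give

$$w(v)\le\rho,\qquad w(V)\le4hL.$$

A stem lies in a team $T_j$ whose block $Q_{sj}$ was selected. It can meet the body of $Q$ only if $T_j$ does. Also, a stem has at most $h+1$ vertices, each in at most $L$ block bodies. Hence

$$\sigma(Q)\le3Wp_0\le6L^{-4},\qquad \sum_Q\sigma(Q)\le2hL.$$

The mean damage is thus at most $4hL\rho+2hLp_0\le6hL\rho$.

We bound four contributions separately. Each bound holds outside a rare event, and each stage is analysed conditionally on the earlier ones.

*Selected blocks.* By Lemma 3(b), their total $\sigma$-weight is at most $4hL/\theta+6L^{-3}=O(L^{-3})$.

*Gates.* In one stage, vertices become gates of selected items independently, each with probability at most $\rho$. By (1), their $w$-weight is at most $8hL\rho+\rho L$.

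*Bodies of selected paths.* In one stage, each path body has $w$-weight at most $2h\rho$. All path bodies together have weight at most $Lw(V)\le4hL^2$. By Lemma 3(b), the selected ones have weight at most $8L^{-4}+2h\rho L$.

*Paths inside blocks.* By Lemma 3(a), every active block has at most $2pW+L^2\le5L^2$ links in each round. Over all rounds, the paths added inside a block $Q$ therefore use at most $5L^3h$ vertices of its body. Their weight is at most

$$\omega(Q)=\min\{w(\text{body of }Q),\ 5L^3h\rho\}.$$

The weights $\omega$ are deterministic and sum to at most $4hL^2$. Lemma 3(b), applied to Step 1, bounds their selected total by $8L^{-4}+5L^4h\rho$.

Add these bounds over at most $L$ stages and use $h\rho\le L^{-16}$. The damage is $O(L^{-3})$, which is at most $L^{-2}$ for large $c_0$. $\Box$

#### 4.2.4. From Plans to Disjoint Teams

**Algorithm 2 (Rounding a family).**

*Step 1.* Generate $N$ independent *candidates*. Each draws $L$ independent plans and, independently, a uniformly random index $o\in\{1,\dots,K\}$.

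*Step 2.* For each exit $j$ of any of its plans, the candidate draws a chain $\Pi_{jo}$. It turns this chain into a walk from $c_j$ to $c_o$, using at most $2h$ tree edges per team. The union of these walks is its *core*. If the chains contain more than $L^{13}$ teams in total, counted with multiplicity, the core is discarded and replaced by the empty set.

*Step 3.* Let $Y_i$ be the union of the core and the backbones of candidate $i$. Let $F_i$ be the union of its fringes. A route of candidate $i$ is *clean* if, for every $i'\ne i$, it avoids $Y_{i'}$ and its stem avoids $F_{i'}$.

*Step 4.* Candidate $i$ *succeeds* if its core was not discarded, its core avoids $Y_{i'}$ for all $i'\ne i$, and it has a clean route for every required skill. In that case, output its core together with one clean route per skill.

**Lemma 6.** *The output sets are pairwise disjoint, cover the task, and induce connected subgraphs of diameter at most $hL^{14}$.*

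*Proof:* Each route starts at a holder of its skill and ends in the core. Every vertex of an output set is joined to $c_o$, inside that set, by a walk of length at most $4hL+2hL^{13}$. This gives coverage and the diameter bound.

Suppose $v$ lies in the outputs of candidates $i\ne i'$. The first output avoids $Y_{i'}$ and the second avoids $Y_i$. Hence $v\notin Y_i\cup Y_{i'}$, so $v$ lies on a stem in both outputs. Then a clean route of $i$ has a stem meeting $F_{i'}$, a contradiction. $\Box$

**Lemma 7.** *Each candidate succeeds with probability at least $9/10$.*

*Proof:* We first consider cores. By Lemma 4, an index is an exit of a given candidate with probability at most $L^2p=L^{10}/K$. By (F2), the expected number of occurrences of a given team in that candidate's chains is at most

$$\frac{L^{10}}K\cdot\frac1K\cdot L^2K=\frac{L^{12}}K.$$

By Markov's inequality, the core is discarded with probability at most $1/L$. By (F1), it contains a given vertex with probability at most $L^{13}/K\le\rho$. It never has more than $3hL^{13}$ vertices.

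Fix candidate $i$. A given vertex lies in $Y_{i'}$ with probability at most $(L+1)\rho$. The candidates are independent, so by (2) the core of $i$ meets some other $Y_{i'}$ with probability at most

$$3hL^{13}\cdot N(L+1)\rho\le6L^{-2}.$$

Now fix a skill $s$. The other candidates have at most $NL$ independent plans. Truncate the damage of each at $L^{-2}$. By Lemma 5, this changes nothing outside a rare event. Applying (1) to the truncated values shows that, outside a rare event, the total damage is at most

$$12NhL^2\rho+L^{-1}.$$

The other cores have total $w$-weight at most $N\cdot3hL^{13}\rho\le3L^{-3}$. These two bounds sum to less than $1/4$.

Condition on any outcome of the other candidates for which this holds. Each of the $L$ plans of candidate $i$ independently supplies a clean route for $s$ with probability at least $1-1/4-1/100>1/2$. So all of them miss with probability at most $2^{-L}$.

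A union bound shows that it is rare for any skill to lack a clean route. The total failure probability is at most $1/L+6/L^2+1/100\le1/10$. $\Box$

*Proof of Theorem 2:* If $0<|x|<4L$, one team from the support suffices. Otherwise apply Lemma 2. From each family with $K<hDL^{32}$ teams, output one team.

For each larger family, run Algorithm 2. By Lemma 7 and Markov's inequality, at least $N/2$ candidates succeed with probability at least $4/5$. Repeat until this happens.

Each family now yields at least $K/(4hDL^{32})$ teams, all inside the union of its original teams. Outputs from different families are therefore disjoint, and Lemma 6 applies within a family. Summing over the families gives the stated number. Every step takes expected polynomial time. The weights $w$ and $\sigma$ are used only in the analysis. $\Box$

### 4.3. Algorithm Design and Performance Analysis

For each task, compute a fractional packing by Lemma 1 and round it by Theorem 2. Return the most profitable of the $k$ solutions.

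**Theorem 3.** *With high probability, this algorithm returns disjoint connected teams of diameter $\tilde O(h)$ and total profit at least $LP_h/\beta\ge OPT_h/\beta$. Each of the following is achievable:*

*(a) $\beta=\tilde O(kh\min\{h,d\})$, in quasi-polynomial time;*

*(b) $\beta=\tilde O(kh\min\{h,d\}\,n^\varepsilon)$, in polynomial time for each fixed $\varepsilon>0$;*

*(c) $\beta=\tilde O(khd^2)$, in polynomial time.*

*Proof:* Let $\nu_t$ be the fractional packing number of the $h$-teams for task $t$. Since $LP_h\le\sum_t\lambda_t\nu_t$, some task has $\lambda_t\nu_t\ge LP_h/k$.

With a $(\mu,h')$-oracle, the algorithm finds $\mu\nu_t/\tilde O(h'\min\{h',d\})$ teams of diameter $\tilde O(h')$ for that task. For (a), use Oracle I with $i=\lceil\log_2n\rceil+2$. For (b), use it with a constant $i\ge1/\varepsilon$. For (c), use Oracle II. $\Box$

Only the oracle in (a) takes superpolynomial time. With no diameter bound, the oracle problem is node-weighted group Steiner tree. Conditional superpolylogarithmic hardness for that problem has recently been announced (arXiv:2612.31515).

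## 5. Tightness of the Analysis

For bounded degree, Theorem 3 loses $\tilde O(kh)$ against the LP. The next result shows that the factors $k$ and $h$ do multiply, even if the output teams may have any diameter.

**Theorem 4.** *For all $k\ge1$ and $q\ge2$, there is an instance of size polynomial in $kq$, with $k$ tasks of unit profit and maximum degree at most five, in which $OPT=1$ and $LP_h\ge kq/4$ for some $h=O(q\log q+\log k)$. In particular, for $q\ge\log k$ the gap is $\Omega(kh/\log h)$.*

*Proof:* We first build a *resource*. Let $P$ be the least power of two greater than $2q+2$. Take a complete binary tree with $P$ leaves, and replace each node by a $q\times q$ grid. Join the top rows of the two child grids to the left and right columns of their parent grid by noncrossing perfect matchings.

The result is a plane graph with the bottom rows of all leaf grids on its outer face. Each such row holds its own skill. The $q$ vertices in the top row of the root grid are the *entries*.

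One *lane* starts at each entry. When a lane reaches the top of column $j$ of a grid, it takes column $j$ and row $j$. It then continues from both ends of that row into the child grids. Each lane is connected, has diameter $O(q\log q)$, and holds all $P$ skills. Each vertex lies in at most two lanes.

Create a resource $R_{ab}$, with its own skills, for all $1\le a\le b\le k$. Task $a$ needs all skills of the $k$ resources whose index contains $a$. For each task $a$ and each $i\le q$, add a new balanced binary tree with $k$ leaves. Join these leaves to the $i$th entries of those $k$ resources, one leaf per resource.

This tree and the corresponding lanes form an $h$-team for task $a$. Each vertex lies in at most four of these $kq$ teams, so $LP_h\ge kq/4$.

Suppose there are two disjoint connected teams, for tasks $a\le b$. Both hold every skill of $R_{ab}$. Split the intersection of each team with $R_{ab}$ into connected components. Each component contains an entry or is a whole team, so there are at most $q+2$ components.

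In the outer face of $R_{ab}$, add one vertex for each leaf grid, adjacent to its bottom row. Add one further vertex adjacent to these $P$ new vertices. The graph remains planar.

Contract the components and keep only the edges that join the $P$ new vertices to the components or to the further vertex. After removing parallel edges, we have a bipartite planar graph on at most $P+q+3$ vertices. Each of the $P$ new vertices has degree at least three. Euler's formula gives

$$3P\le2(P+q+3)-4.$$

Thus $P\le2q+2$, a contradiction. $\Box$

## 6. Extensions

### 6.1. Connected Teams in Expanding Networks

In an expander, any team can be given a small diameter at little cost in load. This removes the diameter restriction from the benchmark.

**Corollary 1.** *Consider networks whose maximum degree is at most a constant and whose edge expansion is at least a positive constant. On these networks, TeamGrouping with connected teams has a randomized polynomial-time $\tilde O(k)$-approximation.*

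*Proof:* Take any set of vertex pairs in which each vertex occurs at most three times. In such a network, the pairs can be joined by paths of length $O(\log m)$, with each vertex on $O(\log m)$ paths (Leighton and Rao 1999).

Take an optimal solution, and arrange the members of each team as the nodes of a balanced binary tree. Route all parent–child pairs as above, and add each path to its team.

The enlarged teams have diameter at most $h=O(\log^2m)$. Each individual lies in $O(\log m)$ of them. Hence $LP_h\ge OPT/O(\log m)$, and Theorem 3(c) applies. $\Box$

### 6.2. Task Capacities and Load Limits

Tang et al. also consider a capacity $g_t$ for each task and a load limit $f_u$ for each individual. Here we allow the same team to be used repeatedly when the limits permit.

**Corollary 2.** *Suppose the task capacities are arbitrary and the load limits are polynomially bounded. In randomized quasi-polynomial time, one can find teams of diameter $\tilde O(h)$ that respect all limits. Their profit is within a factor $\tilde O(kh^2)$ of the optimum for diameter $h$.*

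*Proof:* Replace each individual $u$ by a clique of $f_u$ copies, each adjacent to all copies of the neighbours of $u$. Solutions respecting the loads lift to disjoint teams. Disjoint teams project to solutions respecting the loads. Neither operation increases diameter.

In the new network, the optimum is at most $\sum_t\lambda_t\min\{g_t,\nu_t\}$. For each task, find $\nu_t/\tilde O(h^2)$ teams as in Theorem 3(a), and keep up to $g_t$ of them. The best task gives the claimed profit. $\Box$

## 7. Conclusion

If teams may grow in diameter by a polylogarithmic factor, the cost of making them disjoint is polynomial in their diameter and only polylogarithmic in the size of the instance. For bounded degree, our bound against the LP is tight up to logarithmic factors. Without a diameter bound, even one task is polynomially hard to approximate.

Two questions remain open. For unbounded degree, we know only that the loss for one task lies between $h$ and $h^2$, up to logarithmic factors. We also do not know whether a constant-factor increase in diameter would suffice.

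## References

Anagnostopoulos A, Becchetti L, Castillo C, Gionis A, Leonardi S (2012) Online team formation in social networks. *WWW*.

Bagaria VK, Pananjady A, Vaze R (2013) Optimally approximating the lifetime of wireless sensor networks. Preprint.

Censor-Hillel K, Ghaffari M, Kuhn F (2014) A new perspective on vertex connectivity. *SODA*.

Charikar M, Chekuri C, Cheung T, Dai Z, Goel A, Guha S, Li M (1999) Approximation algorithms for directed Steiner problems. *J. Algorithms* 33.

Chekuri C, Khanna S, Shepherd FB (2005) Multicommodity flow, well-linked terminals, and routing problems. *STOC*.

Cheriyan J, Salavatipour MR (2007) Packing element-disjoint Steiner trees. *ACM Trans. Algorithms* 3.

Chuzhoy J, Kim DHK, Nimavat R (2018) Almost polynomial hardness of node-disjoint paths in grids. *STOC*.

Chuzhoy J, Li S (2016) A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. *J. ACM* 63.

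Chuzhoy J, Parter M, Tan Z (2020) On packing low-diameter spanning trees. arXiv:2006.07486.

Feige U, Hajiaghayi M, Lee JR (2008) Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.* 38.

Feige U, Halldórsson MM, Kortsarz G, Srinivasan A (2002) Approximating the domatic number. *SIAM J. Comput.* 32.

Garg N, Vazirani VV, Yannakakis M (1997) Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica* 18.

Haeupler B, Hershkowitz DE, Zuzic G (2021) Tree embeddings for hop-constrained network design. *STOC*; arXiv:2011.06112.

Jain K, Mahdian M, Salavatipour MR (2003) Packing Steiner trees. *SODA*.

Lappas T, Liu K, Terzi E (2009) Finding a team of experts in social networks. *KDD*.

Leighton T, Rao S (1999) Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46.

Ravi R (1994) Rapid rumor ramification: Approximating the minimum broadcast time. *FOCS*.

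Srinivasan A (1997) Improved approximations for edge-disjoint paths, unsplittable flow, and related routing problems. *FOCS*.

*Superpolylogarithmic hardness of approximation for directed Steiner tree and node-weighted group Steiner tree* (2026). arXiv:2612.31515.

Tang S, Yuan J, Li T, Wang Y (2016) Profit-driven team grouping in social networks. arXiv:1605.03205.

Zuckerman D (2007) Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3.
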